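# A chord proof that the exponential transformation is tighter than the negative power transformation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Positive signomial terms in positive, bounded variables can be underestimated with the exponential transformation (ET) or the negative power transformation (NPT). Lundell and Westerlund showed that the ET is the tighter of the two when the inverse transformations are interpolated on the same grid. In this note, their theorem is derived from one observation: on each grid interval, the NPT interpolant is the chord of the exponential of an affine function. No auxiliary lemma, mean inequality or explicit interpolation formula is used. The same argument shows that both transformations give underestimators and determines the cases of equality.

**Keywords:** signomial functions; convex underestimators; exponential transformation; negative power transformation

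**AMS Subject Classification:** 90C26; 90C30

## 1. Introduction

A nonconvex signomial term is often relaxed by transforming its variables one at a time and replacing the inverse transformations with piecewise linear functions. For positive terms, two standard choices are the exponential transformation (ET) [9,10] and the negative power transformation (NPT) [4,11]. The main result of Lundell and Westerlund [7, Theorem 4.2 and Corollary 4.4] is that, on a common grid, the ET gives the tighter underestimator whichever negative powers are used in the NPT. Further work on these and related transformations can be found in [5,6,8].

The proof in [7] writes out both approximations and reduces their comparison, through logarithms and three substitutions, to a separately proved inequality. Here, the result is read off from the convexity of the exponential function, which is also the reason the ET convexifies a term. The tool is classical: it underlies Jensen's proof of the inequality between the arithmetic and geometric means [1,2]. Relaxations built from transforming functions are studied in a more general setting by Khajavirad *et al.* [3]. The contribution of this note is only the observation that one approximation is a chord of an exponential of the other, which removes the calculation.

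The underestimators are defined in Section 2, and the theorem is proved in Section 3. In Section 4 the argument is compared with other proofs, and Section 5 concludes the note.

## 2. Underestimation of positive signomial terms

### 2.1 *The two transformations*

Throughout, the term considered is

$$
s(\boldsymbol{x})=c\prod_i x_i^{p_i},\qquad c>0,\quad p_i\in\mathbb{R},\quad x_i\in[\underline{x}_i,\overline{x}_i],\quad 0<\underline{x}_i<\overline{x}_i .
$$

Only the variables with $p_i>0$ are transformed. Each of them is given a finite grid in $[\underline{x}_i,\overline{x}_i]$ containing both endpoints. The *interpolant* of a function of $x_i$ agrees with that function at the grid points and is affine between consecutive grid points. The following definitions are those of [7].

**DEFINITION 2.1 (NPT)** *For each $i$ with $p_i>0$, let $Q_i<0$ and let $\hat X_{i,\mathrm P}$ be the interpolant of $x_i^{1/Q_i}$. The NPT $x_i=X_i^{Q_i}$ gives the function*

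$$
\hat s_{\mathrm P}(\boldsymbol{x})=c\prod_{i:p_i<0}x_i^{p_i}\prod_{i:p_i>0}\hat X_{i,\mathrm P}^{\,p_iQ_i}.
$$

**DEFINITION 2.2 (ET)** *For each $i$ with $p_i>0$, let $\hat X_{i,\mathrm E}$ be the interpolant of $\ln x_i$. The ET $x_i=\mathrm e^{X_i}$ gives the function*

$$
\hat s_{\mathrm E}(\boldsymbol{x})=c\prod_{i:p_i<0}x_i^{p_i}\prod_{i:p_i>0}\mathrm e^{\,p_i\hat X_{i,\mathrm E}}.
$$

Both functions are convex in the untransformed variables and the variables $\hat X$, since their logarithms are sums of affine functions and negative multiples of logarithms. In particular, they are convex in $\boldsymbol{x}$ on each cell of the grid.

### 2.2 *An illustrative example*

*Example 2.3* Let $s(x)=x^{0.5}$ on $[1,4]$, with $Q=-1$ and no interior grid points. Then

$$
\mathrm e^{\hat X_{\mathrm E}/Q}=4^{(1-x)/3}\qquad\text{and}\qquad \hat X_{\mathrm P}=\frac{5-x}{4}.
$$

The first function is convex, the second is affine, and both pass through $(1,1)$ and $(4,1/4)$. The first therefore lies below the second. Raising both to the power $-0.5$ reverses the order and gives $\hat s_{\mathrm P}\le\hat s_{\mathrm E}$.

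## 3. The relation between the ET and the NPT

The general case needs nothing beyond what was used in the example, namely that a function with positive second derivative lies strictly below its chord between the endpoints.

**THEOREM 3.1** *Let $s$ be a positive signomial term as in Section 2.1, and let the ET and the NPT use the same grids. Then, for every choice of the powers $Q_i<0$ and every $\boldsymbol{x}$ in the domain,*

$$
\hat s_{\mathrm P}(\boldsymbol{x})\le\hat s_{\mathrm E}(\boldsymbol{x})\le s(\boldsymbol{x}).
$$

*Both inequalities are strict unless every transformed variable is at a grid point, in which case both are equalities.*

*Proof* Fix a transformed variable and omit its index. Between two consecutive grid points, $\hat X_{\mathrm E}/Q$ is affine with a slope $m\neq0$, so the function $g=\mathrm e^{\hat X_{\mathrm E}/Q}$ satisfies $g''=m^2g>0$. At these two points $g$ equals $x^{1/Q}$, so the chord of $g$ is $\hat X_{\mathrm P}$. Hence

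$$
\mathrm e^{\hat X_{\mathrm E}/Q}\le\hat X_{\mathrm P}, \tag{1}
$$

with equality exactly at the grid points. Raising (1) to the negative power $pQ$ gives $\hat X_{\mathrm P}^{\,pQ}\le\mathrm e^{p\hat X_{\mathrm E}}$.

The derivation of (1) holds for any $Q\ne0$. For $Q=1$ it reads $\mathrm e^{\hat X_{\mathrm E}}\le x$, so also $\mathrm e^{p\hat X_{\mathrm E}}\le x^p$. All factors are positive, and multiplying over the variables proves the theorem. ■

The first inequality of Theorem 3.1 is Theorem 4.2 of [7], including its extension to additional grid points in Corollary 4.4 of [7]. The assumption on the grids cannot simply be dropped. For a term in one variable, $\hat s_{\mathrm P}=s>\hat s_{\mathrm E}$ at any point that belongs only to the grid of the NPT.

It is also shown in [7, Theorem 4.3] that the NPT approaches the ET as $Q\to-\infty$. This follows, with a rate, by measuring the distance between $g$ and its chord.

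**COROLLARY 3.2** *Under the assumptions of Theorem 3.1, let $L_i$ be the largest value of $\ln(b/a)$ over consecutive grid points $a<b$ of $x_i$. Then*

$$
0\le\ln\frac{\hat s_{\mathrm E}(\boldsymbol{x})}{\hat s_{\mathrm P}(\boldsymbol{x})}\le\sum_{i:p_i>0}\frac{p_iL_i^2}{8|Q_i|}\,\mathrm e^{L_i/|Q_i|}.
$$

*In particular, $\hat s_{\mathrm P}\to\hat s_{\mathrm E}$ uniformly on the domain when all $Q_i\to-\infty$.*

*Proof* The lower bound is Theorem 3.1. With $g$ and $m$ as in its proof, let $x$ lie in the grid interval $[a,b]$. Then $|m|(b-a)\le L/|Q|$, and consequently $\max_{[a,b]}g\le \mathrm e^{L/|Q|}g(x)$. The standard error bound for linear interpolation gives

$$
\hat X_{\mathrm P}(x)-g(x)\le\frac{(b-a)^2}{8}\max_{[a,b]}g''\le\frac{L^2}{8Q^2}\,\mathrm e^{L/|Q|}g(x).
$$

The variable contributes $p|Q|\ln(\hat X_{\mathrm P}/g)$ to $\ln(\hat s_{\mathrm E}/\hat s_{\mathrm P})$. Using $\ln t\le t-1$ and summing over the variables gives the upper bound. The uniform convergence follows because $\hat s_{\mathrm E}$ is bounded. ■

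## 4. Comparison with other proofs

In [7], the comparison is transformed step by step into

$$
\lambda z\ge z^\lambda+\lambda-1,\qquad z>0,\quad 0\le\lambda\le1, \tag{2}
$$

which is proved by differentiation as Lemma 4.1 of that paper.

A natural shortcut is to recognize (2) as the weighted inequality between the arithmetic and geometric means. With $x=(1-\lambda)a+\lambda b$ in a grid interval $[a,b]$, the interpolants can be evaluated to give

$$
\hat X_{\mathrm P}^{\,Q}=\big((1-\lambda)a^{1/Q}+\lambda b^{1/Q}\big)^Q\qquad\text{and}\qquad \mathrm e^{\hat X_{\mathrm E}}=a^{1-\lambda}b^{\lambda}.
$$

The theorem then follows by quoting that inequality, or the monotonicity of power means [1]. However, the quoted result contains (2), and hence the whole difficulty. A complete proof along these lines has three steps: the interpolants are expressed with weights, they are identified with means, and the inequality between the means is proved, typically from the convexity of the exponential function.

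The proof in Section 3 keeps only the convexity step and applies it directly in the variable $x$. Inequality (1) is equivalent to (2), but it is obtained from the identity $g''=m^2g$ without either interpolant being evaluated between the grid points. The case $Q=1$ also supplies the underestimation property, which the proof in [7] takes from earlier work.

## 5. Conclusions

For a positive signomial term on a positive box and a common grid, the ET is tighter than every NPT because $\hat X_{\mathrm P}$ is the chord of the convex function $\mathrm e^{\hat X_{\mathrm E}/Q}$ on each grid interval. This one fact proves the main theorem of [7] for any number of variables and grid points, together with its cases of equality. The distance to the chord gives the limit as the powers tend to minus infinity.

## References

[1] G.H. Hardy, J.E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, Cambridge, 1952.

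[2] J.L.W.V. Jensen, *Sur les fonctions convexes et les inégalités entre les valeurs moyennes*, Acta Math. 30 (1906), pp. 175–193.

[3] A. Khajavirad, J.J. Michalek, and N.V. Sahinidis, *Relaxations of factorable functions with convex-transformable intermediates*, Math. Program. 144 (2014), pp. 107–140.

[4] H.L. Li, J.F. Tsai, and C.A. Floudas, *Convex underestimation for posynomial functions of positive variables*, Optim. Lett. 2 (2008), pp. 333–340.

[5] H.C. Lu, H.L. Li, C.E. Gounaris, and C.A. Floudas, *Convex relaxation for solving posynomial programs*, J. Global Optim. 46 (2010), pp. 147–154.

[6] H.C. Lu and L. Yao, *Efficient convexification strategy for generalized geometric programming problems*, INFORMS J. Comput. 31 (2019), pp. 226–234.

[7] A. Lundell and T. Westerlund, *Convex underestimation strategies for signomial functions*, Optim. Methods Softw. 24 (2009), pp. 505–522.

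[8] A. Lundell and T. Westerlund, *On the relationship between power and exponential transformations for positive signomial functions*, Chem. Eng. Trans. 17 (2009), pp. 1287–1292.

[9] C.D. Maranas and C.A. Floudas, *Global optimization in generalized geometric programming*, Comput. Chem. Eng. 21 (1997), pp. 351–369.

[10] R. Pörn, K.M. Björk, and T. Westerlund, *Global solution of optimization problems with signomial parts*, Discrete Optim. 5 (2008), pp. 108–120.

[11] T. Westerlund, *Some transformation techniques in global optimization*, in *Global Optimization: From Theory to Implementation*, L. Liberti and N. Maculan, eds., Springer, New York, 2005, pp. 47–74.
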